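# On the Rate of Convergence of Median-Bagged Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging the 1-nearest neighbor rule over small resamples gives a regression estimate with the optimal rate of convergence. We ask whether resampling can also repair interpolants that amplify noise without bound. For the average, the answer is negative: the integrated squared error of the bagged cubic spline diverges in probability whenever the resampling size tends to infinity. For the median, it is positive. Under symmetric unimodal noise, which need not have a mean, median-bagged splines of every order attain the minimax rate in every dimension. So do univariate minimum-norm ReLU networks, by a general theorem on nonlinear local rules. We also give a finite sample bound for every rotation invariant kernel on the sphere, which brings Gaussian kernel interpolation within logarithmic factors of the parametric rate on its native space. Finally, the quantiles of the ensemble select the resampling size without knowledge of the smoothness or of the noise level.

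*Index Terms* — Bagging, Median, Interpolation, Catastrophic overfitting, Splines, Neural networks, Rates of convergence.

*AMS Classification*: 62G08, 62G20, 41A15.

# 1 Introduction

## 1.1 Bagging and overfitting

Bagging (Breiman [6]) fits one rule to many resamples and combines the predictions. Biau, Cérou and Guyader [4] proved that this alone can replace all other regularization. Applied to the inconsistent 1-nearest neighbor (1-NN) rule, it yields the minimax rate for Lipschitz functions in dimension $d\ge3$. Their wider aim was to understand why resampling works. In their example, the bias is controlled by the error of a noiseless fit to $k$ points, while averaging multiplies the variance of that fit by about $k/n$.

This explanation requires a base rule of bounded variance, and many natural interpolants behave far worse. Mallinar et al. [22] call overfitting *catastrophic* when the risk diverges, with the Gaussian kernel as a leading example. Joshi, Vardi and Srebro [17] proved that univariate minimum-norm ReLU networks overfit catastrophically in squared loss. Even Laplace kernel interpolation is inconsistent in fixed dimension (Rakhlin and Zhai [26]; see Barzilai and Shamir [1] for upper bounds). The rate-optimal interpolants of Belkin, Rakhlin and Tsybakov [2] and the nearly optimal ones of Haas et al. [12] are specially built, with narrow spikes at the data.

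Much less is known about ensembles of standard interpolants. For linear models whose dimension is proportional to $n$, subsampling is asymptotically equivalent to a ridge penalty (LeJeune, Javadi and Baraniuk [19], Patil and Du [24]). Høgsgaard, Larsen and Zou [16] study aggregated interpolants without label noise. The closest result we know in fixed dimension is due to Lin, Sun and Wang [21]. They average Sobolev kernel interpolants over blocks that must each be quasi-uniform, and obtain the rate $n^{-2s/(6s+d+2)}$ for smoothness $s$. The minimax rate is $n^{-2s/(2s+d)}$ (Stone [29, 30]).

We show that purely random resamples achieve the minimax rate, even for catastrophic interpolants, when the predictions are combined by their median.

## 1.2 Bagging by the median

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $Y=r(X)+\varepsilon$. Fix a point $x$. A *base rule* is a measurable function $T$ of $k$ observations, invariant under their permutation, which predicts $r(x)$. Draw $M$ resamples of size $k$ independently, each without replacement, and let $T_1,\dots,T_M$ be the predictions. Our estimate is
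$$r_n^\star(x)=\operatorname{median}(T_1,\dots,T_M).$$
Any median may be taken, and $M=\infty$ means that all subsets of size $k$ are used. We write
$$v=\frac1{\lfloor n/k\rfloor}+\frac1M .$$

The procedure is Bühlmann's "bragging" [8], and goes back to the Theil–Sen estimate of a slope [28]. Minsker [23] analyzes it for approximately normal base estimates. Ben-Hamou and Guyader [3] take medians of local averaging estimates of finite variance, including the bagged 1-NN. Our base rules need have neither property.

The following assumptions involve constants $\kappa\ge1$ and $s,L,\sigma>0$.

**(D)** $X$ takes values in a bounded open convex set $\Omega\subset\mathbb R^d$, where its density lies between $1/\kappa$ and $\kappa$.

**(H)** $|r|\le L$, and for each $x\in\Omega$ there is a polynomial $\pi_x$ of degree less than $s$ such that $|r(y)-\pi_x(y)|\le L\|y-x\|^s$ for all $y\in\Omega$.

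**(N)** Given $X$, the noise has an even density, nonincreasing on $[0,\infty)$. This density is at most $\kappa/\sigma$, and at least $1/(\kappa\sigma)$ on $[-\sigma,\sigma]$.

We write **(N$_\eta$)** if moreover $\mathbb E[|\varepsilon/\sigma|^\eta\mid X]\le\kappa$. Gaussian, Laplace, Student and Cauchy noises satisfy (N$_\eta$) for some $\eta>0$. When $Y$ is integrable, $r$ is the regression function.

Subsection 2.1 gives a criterion for the median to be optimal. Subsection 2.2 verifies it for splines, shows that the average fails, and treats asymmetric noise. Nonlinear rules, including ReLU networks, are studied in subsection 2.3, arbitrary kernels in subsection 2.4, and adaptation in subsection 2.5. The longer proofs are in section 3. Unlike those of [4], our rates require a design density bounded from below.

Throughout, $c$, $C$ and $k_0$ are positive constants whose values may change. They may depend on the rule and on $\Omega,\kappa,s,\eta$, but not on $n,k,M,x,L,\sigma$. We write $\mathbb P_X$ for probability given the design points.

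# 2 Rates of convergence

## 2.1 General base rules

Let $Z=T-r(x)$ be the error of the base rule on $k$ independent observations. The next theorem is a standard consequence of Hoeffding's inequality (compare [23]). Its parameter $b$ plays the role of the median bias of Kuchibhotla, Balakrishnan and Wasserman [18]. Our work will consist in verifying its hypothesis.

**Theorem 2.1** *Suppose that $a>0$ and $b,\beta\ge0$ satisfy*
$$\max\{\mathbb P(Z>\beta+z),\ \mathbb P(Z<-\beta-z)\}\le\frac12+b-\frac{az}\sigma,\qquad 0\le z\le\sigma.\tag{2.1}$$
*Then, for $0\le\Delta\le a-b$,*
$$\mathbb P\Big(|r_n^\star(x)-r(x)|>\beta+\frac\sigma a(b+\Delta)\Big)\le2e^{-2\Delta^2/v}.$$

**Proof of Theorem 2.1** Let $F$ be the proportion of predictions that fall in a given set. Its conditional expectation given the data is a U-statistic, and hence an average of means of $\lfloor n/k\rfloor$ independent indicators [15]. Apply Hoeffding's lemma first to the resamples and then, by Jensen's inequality, to these means. This gives $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2v/8}$, so
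$$\mathbb P(F\ge\mathbb EF+\Delta)\le e^{-2\Delta^2/v}.\tag{2.2}$$
Take $z=\sigma(b+\Delta)/a$ and the set $(r(x)+\beta+z,\infty)$. Then $\mathbb EF\le1/2-\Delta$, whereas $F\ge1/2$ if the median belongs to this set. The lower tail is treated in the same way. ■

**Definition 2.1** *A base rule is* regular of order $s$ *if there are constants $a,C,k_0$ such that (2.1) holds for all $k\ge k_0$ with $\beta=0$ and $b=CLk^{-s/d}/\sigma$.*

**Corollary 2.1** *Let the base rule be regular of order $s$.*

*(i) For $k\ge k_0$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$|r_n^\star(x)-r(x)|\le C\Big(Lk^{-s/d}+\sigma\sqrt{v\ln(2/\delta)}\Big),$$
*provided that the right-hand side is at most $\sigma$.*

*(ii) Take $k=\lceil(nL^2/\sigma^2)^{d/(2s+d)}\rceil$ and $M\ge n/k$, and truncate $r_n^\star$ to $[-L,L]$. Then, uniformly in $x$,*
$$\mathbb E[r_n^\star(x)-r(x)]^2\le(C+\mathrm o(1))\,L^{\frac{2d}{2s+d}}\Big(\frac{\sigma^2}n\Big)^{\frac{2s}{2s+d}}.$$

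Part (i) restates Theorem 2.1. For (ii), we have $b\le a/2$ when $n$ is large. Integrating the tail bound over $\Delta\le a/2$ then bounds the risk by $C\sigma^2(b^2+v)+8L^2e^{-a^2/(2v)}$, and $v\le3k/n$.

The rate in (ii) is minimax, both at a point and after integration in $x$, already for Gaussian noise [29, 30].

## 2.2 Splines

Let $m>d/2$ be an integer, and let $q$ be the dimension of the space of polynomials of degree less than $m$. The *spline of order $m$* minimizes
$$\int_U|D^mf|^2=\int_U\sum_{|\alpha|=m}\frac{m!}{\alpha!}(D^\alpha f)^2$$
subject to $f(X_i)=Y_i$ for $1\le i\le k$.

We allow $U=\Omega$ or $U=\mathbb R^d$. For $d=1$, both choices give the natural spline of degree $2m-1$. For $d\ge2$, the choice $U=\mathbb R^d$ gives the thin plate and polyharmonic splines of Duchon [10]. With that choice only, we require $x$ to be at distance at least $\rho>0$ from $\partial\Omega$, and constants may depend on $\rho$.

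For $k\ge q$, the spline almost surely exists, is unique and reproduces polynomials of degree less than $m$. It is linear in the labels, so $T=\sum_iu_iY_i$ with weights $u=(u_1,\dots,u_k)$ that depend on $x$ and on the design. Therefore
$$Z=e+W,\qquad e=\sum_iu_ir(X_i)-r(x),\qquad W=\sum_iu_i\varepsilon_i.$$

Nearly coincident points make the Euclidean norm $\|u\|$ very large. However, they inflate $e$ and $W$ together, and the median is sensitive only to their ratio. The next proposition controls that ratio.

**Proposition 2.1** *Assume (D) and (H) with $s\le m$, and let $0<\eta\le1$. For $k\ge k_0$,*
$$\mathbb P\Big(\sum_i|u_i|^\eta\le C\Big)\ge\frac12\qquad\text{and}\qquad\mathbb E\frac{e^2}{\|u\|^2}\le CL^2k^{-2s/d}.$$

**Theorem 2.2** *Let $d\ge1$, $m>d/2$ and $0<s\le m$. Assume (D), (H) and (N$_\eta$) for some $\eta>0$. Then the spline of order $m$ is regular of order $s$. In particular, its median-bagged version attains the minimax rate.*

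**Proof of Theorem 2.2** By Jensen's inequality we may assume $\eta\le1$. On the event $\sum_i|u_i|^\eta\le C$, the conditional mean of $|W|^\eta$ is at most $C\sigma^\eta$. Hence $\mathbb P_X(|W|\le C'\sigma)\ge1/2$ on this event, for a constant $C'\ge1$. Technical Lemma 3.1(ii) then gives $\mathbb P(W>z)\le1/2-cz/\sigma$ for $0\le z\le\sigma$. By Lemma 3.1(i),
$$\mathbb P(Z>z)\le\mathbb P(W>z)+\frac{\sqrt2\kappa}\sigma\,\mathbb E\frac{|e|}{\|u\|}.$$
Proposition 2.1 bounds the last term by $CLk^{-s/d}/\sigma$. The same argument applies to $-Z$. ■

The median cannot be replaced by the average.

**Theorem 2.3** *Let $X$ be uniform on $(0,1)$, let $r$ be bounded, and assume (N). Let $\bar r_n$ be the average of the natural cubic splines fitted to all subsets of size $k_n\le n$, where $k_n\to\infty$. For each $\delta>0$ there is $c_\delta>0$ such that*
$$\liminf_{n\to\infty}\mathbb P\Big(\int_0^1(\bar r_n-r)^2\ge c_\delta\,\sigma^2k_n\Big)\ge1-\delta.$$

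Two remarks complete this comparison.

1. Take Gaussian noise, a function $r$ with bounded second derivative, and $k_n\propto n^{1/5}$. The average of the cubic splines has integrated squared error at least of order $n^{1/5}$. The truncated median of the same splines has error of order $n^{-4/5}$.

2. Some symmetry is needed for a median to estimate a conditional mean, even for the 1-NN rule. If the weights $u$ are available, one can dispense with it as follows.

Put $\omega=1/(1+\|u\|^2)$, and let $\omega_j$ be its value on the $j$-th resample. Let $r_n^\circ(x)$ be $\sum_j\omega_jT_j/\sum_j\omega_j$, truncated to $[-L,L]$.

**Theorem 2.4** *Assume (D) and (H) with $s\le m$. Suppose only that $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\varepsilon^2\mid X]\le\sigma^2$. For the spline of order $m$ and $k\ge k_0$,*
$$\mathbb E[r_n^\circ(x)-r(x)]^2\le C\big(L^2k^{-2s/d}+(\sigma^2+L^2)v\big).$$

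**Proof of Theorem 2.4** By the representation used for (2.2), averaging over the resamples multiplies a variance by at most $v\le2$. Since $\omega\|u\|\le1/2$, Proposition 2.1 gives
$$\mathbb E(\omega e)^2\le CL^2k^{-2s/d},\qquad\mathbb E(\omega W)^2\le\sigma^2,\qquad\mathbb E\omega\ge c.$$
Also $\mathbb E(\omega W)=0$. The average of the $\omega_j(T_j-r(x))$ thus has second moment at most $C(L^2k^{-2s/d}+\sigma^2v)$. By Chebyshev's inequality, the average of the $\omega_j$ exceeds $c/2$ outside an event of probability $Cv$. On that event, the error is at most $2L$. ■

## 2.3 Nonlinear rules and ReLU networks

Fix the design and regard $T$ as a function $T(y)$ of the label vector. A *reading scheme* inspects labels one at a time and stops once $T(y)$ is determined. Its choices may depend on the design and on the labels already seen. Let $J(y)$ be the set of inspected indices. This notion of locality is close to stabilization in geometric probability (Penrose and Yukich [25]).

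**Theorem 2.5** *Assume (H) and (N). Suppose that, for a constant $A$ and all $k\ge k_0$, the following hold.*

*(a) $T(-y)=-T(y)$. Adding a polynomial $\pi$ of degree less than $s$ to the labels adds $\pi(x)$ to $T$.*

*(b) For some reading scheme, $\mathbb E\sum_{i\in J(\varepsilon)}\|X_i-x\|^s\le Ak^{-s/d}$, where $\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)$.*

*(c) With probability at least $1/A$ over the design, there are a set $I$ of at most $A$ indices and a Borel set $\mathcal C\subset[-\sigma/2,\sigma/2]^I$ of volume at least $\sigma^{|I|}/A$ with the following property: when $y_I\in\mathcal C$, the value $T(y)$ depends only on $y_I$, and $|T(y)|\le\sigma/2$.*

*Then the rule is regular of order $s$.*

No moment is required of the noise or of the rule. We give two examples.

The first is the higher order 1-NN rule, which interpolates the $q$ nearest neighbors of $x$ by a polynomial of degree less than $m$. Here $m\ge1$ is arbitrary.

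The second is the *minimum-norm ReLU network* studied in [17]. Among networks
$$f(x)=a_0+b_0x+\sum_{j\ge1}a_j(w_jx+b_j)_+$$
of any finite width that interpolate the data, it minimizes $\sum_{j\ge1}(a_j^2+w_j^2+b_j^2)$. Boursier and Flammarion [5] proved that this function is the unique interpolant minimizing $\int\sqrt{1+z^2}\,\mathrm d|f''|(z)$.

**Corollary 2.2** *Assume (D), (H) and (N). The following rules are regular of order $s$, so their median-bagged versions attain the minimax rate:*

*(i) the higher order 1-NN rule, for $d\ge1$ and $s\le m$;*

*(ii) the minimum-norm ReLU network, for $\Omega=(0,1)$ and $s\le2$.*

## 2.4 Arbitrary kernels

Let $K$ be a strictly positive definite kernel with reproducing kernel Hilbert space $\mathcal H$. The interpolant of minimal $\mathcal H$-norm is again linear, $T=\sum_iu_iY_i$, but need not be local in any sense. Nevertheless, no kernel can be unstable on too many resamples. Recall that $\omega=1/(1+\|u\|^2)$.

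**Proposition 2.2** *Let $X_0,\dots,X_k$ be independent with a common atomless law, and take $x=X_0$. For every such kernel, $\mathbb E\omega\ge1/(k+1)$.*

**Proof of Proposition 2.2** Let $\Theta$ be the inverse of $(K(X_i,X_j))_{0\le i,j\le k}$. Block inversion gives $u_j=-\Theta_{0j}/\Theta_{00}$, so $\omega=\Theta_{00}^2/(\Theta^2)_{00}$. By the Cauchy–Schwarz inequality and positive definiteness,
$$\sum_{j=0}^k\frac{\Theta_{jj}^2}{(\Theta^2)_{jj}}\ge\frac{(\operatorname{tr}\Theta)^2}{\operatorname{tr}(\Theta^2)}\ge1.$$
The $k+1$ terms have the same expectation. ■

Now let $X$ be uniform on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$, and let $K$ be continuous and rotation invariant. Let $N_\ell$ be the dimension of the space of polynomials of degree at most $\ell$ on $\mathbb S^d$. Split the spherical harmonic expansion of the kernel as $K=K_{\le\ell}+K_{>\ell}$, and put $\tau_\ell=K_{>\ell}(x,x)$.

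**Theorem 2.6** *Assume (N$_2$), and let $8N_\ell\ln(nN_\ell)\le k\le n$. For every $x\in\mathbb S^d$, $f\in\mathcal H$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$|r_n^\star(x)-r(x)|\le3\sqrt{N_\ell\tau_\ell}\,\|f\|_{\mathcal H}+C\Big(k^{3/2}\|r-f\|_\infty+\sigma k\sqrt{v\ln(2/\delta)}\Big),$$
*provided that the second term is at most $\sigma$. The constant $C$ depends only on $\kappa$.*

We do not claim that the powers of $k$ are sharp. For very smooth kernels they cost only logarithms. For instance,
$$e^{-\gamma\|x-y\|^2}=e^{-2\gamma}\sum_{j\ge0}\frac{(2\gamma)^j}{j!}\langle x,y\rangle^j,$$
so $\tau_\ell\le e^{-2\gamma}\sum_{j>\ell}(2\gamma)^j/j!$. With $\ell=\lceil\ln n\rceil$, this is eventually smaller than any power of $1/n$, while $N_\ell=\mathrm O(\ell^d)$. Taking $f=r$ gives the following.

**Corollary 2.3** *Let $K$ be a Gaussian kernel of fixed bandwidth, let $r\in\mathcal H$, and assume (N$_2$). There is a sequence $k_n=\mathrm O((\ln n)^{d+1})$ such that, for $M\ge n/k_n$ and every $x\in\mathbb S^d$,*
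$$r_n^\star(x)-r(x)=\mathrm O_{\mathbb P}\big((\ln n)^{3(d+1)/2}\,n^{-1/2}\big).$$

## 2.5 Adaptation

The resampling size in Corollary 2.1 depends on $s$, $L$ and $\sigma$. We choose it by intersecting confidence intervals, following Lepski [20] and Goldenshluger and Nemirovski [11]. Here the intervals are read directly from the ensemble, so no variance has to be estimated.

Fix $0<\delta<1$. Let $\mathcal K$ be the set of powers of two not exceeding $n$, and put $\lambda=\ln(4|\mathcal K|/\delta)$. For $k\in\mathcal K$, use $M=\lceil n/k\rceil$ resamples and set $\Delta_k=\sqrt{v\lambda/2}$. If $k$ is too small for the rule to be defined, predict $0$.

Let $\mathcal I_k$ be the set of real $y$ such that the proportions of predictions strictly above $y$ and strictly below $y$ are both at most $1/2+2\Delta_k$. This is an interval containing the median. Take the smallest $k\in\mathcal K$ for which $\bigcap_{k'\in\mathcal K,\,k'\ge k}\mathcal I_{k'}$ is nonempty, and let $\hat r_n(x)$ be the point of this intersection closest to $0$.

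**Theorem 2.7** *If the base rule is regular of order $s$, then for all large $n$, with probability at least $1-\delta$,*
$$|\hat r_n(x)-r(x)|\le CL^{\frac d{2s+d}}\Big(\frac{\sigma^2\lambda}n\Big)^{\frac s{2s+d}}.$$

For fixed $\delta$, the factor $\lambda$ is of order $\ln\ln n$. Our proofs of regularity use the approximation in (H) only at the point $x$, so the estimate adapts to the local smoothness of $r$.

# 3 Proofs

## 3.1 Proof of Proposition 2.1

Put $h=k^{-1/d}$ and $\nu=m-d/2$, and define
$$d_i=\frac{\|X_i-x\|}h,\qquad\delta_i=\min\Big\{1,\ \min_{j\ne i}\frac{\|X_i-X_j\|}h\Big\}.$$
If $U=\Omega$, let $\rho$ be the diameter of $\Omega$. In both cases set $\bar R=\lfloor\rho/(4h)\rfloor$, which exceeds any given constant once $k_0$ is large.

The energy decay below follows the method used by Hangelbroek, Narcowich and Ward [13] for quasi-uniform points. We apply it to a Green function, which separates the effect of holes in the design from that of clusters.

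*Step 1: a formula for the weights.* Let $\langle f,g\rangle_m$ be the bilinear form of the energy. The functions of finite energy that vanish at $X_1,\dots,X_k$ almost surely form a Hilbert space for this form. Let $G$ represent evaluation at $x$ in that space. Every spline is orthogonal to that space, by minimality. Subtracting from $f$ its spline interpolant therefore gives
$$\langle G,f\rangle_m=f(x)-\sum_iu_if(X_i)\tag{3.1}$$
for every $f$ of finite energy.

Fix a smooth $\psi$, supported in the open unit ball, with $0\le\psi\le\psi(0)=1$. The function $\psi_i=\psi((\cdot-X_i)/(\delta_ih))$ vanishes at the other design points and has energy at most $C(\delta_ih)^{-2\nu}$. By (3.1),
$$u_i=\psi_i(x)-\langle G,\psi_i\rangle_m.\tag{3.2}$$

*Step 2: decay of the energy.* Fix an integer $1\le R\le\bar R$ and put $w=\sqrt R\,h$. Choose a maximal $w$-separated subset of $\Omega\cap B(x,Rh)$ that contains $x$. It has at most $CR^{d/2}$ points $y$, and the balls $B(y,w)$ cover $\Omega\cap B(x,Rh)$ with bounded overlap.

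Technical Lemma 3.2 associates $q$ small balls with each pair $(y,w)$. Let $A_R$ be the event that every one of these balls contains a design point. Then
$$\mathbb P(A_R^c)\le CR^{d/2}e^{-cR^{d/2}}\le Ce^{-c\sqrt R}.$$

Work on $A_R$, and let $E(t)=\int_{U\setminus B(x,t)}|D^mG|^2$. By Lemma 3.2, $E(0)=G(x)\le Cw^\nu E(0)^{1/2}$, so $E(0)\le Cw^{2\nu}$.

For $2w\le t\le Rh-w$, take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $B(x,t)$ and to $1$ outside $B(x,t+w)$, with $|D^j\chi|\le Cw^{-j}$ for $j\le m$. By (3.1), $\langle G,\chi G\rangle_m=0$. With $S=\Omega\cap(B(x,t+w)\setminus B(x,t))$, Leibniz's rule gives
$$E(t+w)\le\int_U\chi|D^mG|^2\le C\sum_{j<m}w^{j-m}\int_S|D^mG|\,|D^jG|.$$
Apply the Cauchy–Schwarz inequality and Lemma 3.2 on each covering ball that meets $S$. We obtain
$$E(t+3w)\le E(t+w)\le C\big(E(t-2w)-E(t+3w)\big).$$
Thus $E(t+3w)\le\theta E(t-2w)$ for a constant $\theta<1$. Iterating $\lfloor\sqrt R/5\rfloor$ times yields $E(Rh)\le Ch^{2\nu}e^{-2c_1\sqrt R}$ for some $c_1>0$. By (3.2), on $A_R$,
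$$|u_i|\le CR^{\nu/2}\delta_i^{-\nu}\ \text{ for all }i,\qquad|u_i|\le Ce^{-c_1\sqrt R}\delta_i^{-\nu}\ \text{ if }d_i\ge R+1.\tag{3.3}$$

*Step 3: clusters.* Let $I_R=\{i:d_i<R+2\}$ for $R<\bar R$, and $I_{\bar R}=\{1,\dots,k\}$. In both cases $\mathbb E|I_R|\le CR^d$, and $d_i\le CR$ for $i\in I_R$.

Choose $c_2>0$ with $c_2(1+\eta\nu)\le\eta c_1/2$. Let $F_R$ be the event that $A_R$ holds, that $|I_R|\le e^{c_2\sqrt R}$, and that $\delta_i\ge e^{-c_2\sqrt R}$ for all $i\in I_R$. Since $\mathbb P(\delta_i<t\mid X_i)\le Ct^d$, Markov's inequality and a union bound give $\mathbb P(F_R^c)\le Ce^{-c\sqrt R}$.

Let $R_0\le\bar R$ be a positive integer, and suppose that $F_R$ holds for all $R_0\le R\le\bar R$. This fails with probability at most $Ce^{-c\sqrt{R_0}}$. An index with $d_i\ge R_0+1$ belongs to $I_R$ and satisfies $d_i\ge R+1$ for $R=\min(\lfloor d_i\rfloor-1,\bar R)$. Hence, by (3.3),
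$$\sum_{d_i\ge R_0+1}(|u_i|d_i^m)^\eta\le C\sum_{R\ge R_0}R^me^{-\eta c_1\sqrt R/2}\le\frac12\tag{3.4}$$
as soon as $R_0$ exceeds a constant.

On the same event, the number and the weights of the remaining indices are bounded in terms of $R_0$, by $F_{R_0}$ and the first part of (3.3). Taking for $R_0$ a large constant proves the first assertion.

*Step 4: the ratio.* Let $R^\star$ be the smallest integer $R\ge1$ such that $\sum_{d_i\ge R}|u_i|d_i^m\le1/2$. We always have $R^\star\le C\bar R$. Since $\eta\le1$, (3.4) therefore shows that $\mathbb P(R^\star\ge R)\le Ce^{-c\sqrt R}$ for all $R$.

Let $N(R)$ be the number of indices with $d_i<R$. Constants are reproduced, so $\sum_iu_i=1$, and
$$\frac12\le\sum_{d_i<R^\star}|u_i|\le N(R^\star)\|u\|.$$
The polynomial $\pi_x$ is also reproduced, and $\pi_x(x)=r(x)$. Consequently,
$$|e|\le Lh^s\sum_i|u_i|d_i^s\le Lh^s\Big((R^\star)^sN(R^\star)\|u\|+\frac12\Big)\le2Lh^s(R^\star)^sN(R^\star)\|u\|.$$
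Finally, $N(R)$ is binomial with mean at most $CR^d$, so
$$\mathbb E\big[(R^\star)^{2s}N(R^\star)^2\big]\le\sum_{R\ge1}R^{2s}\big(\mathbb EN(R)^4\big)^{1/2}\,\mathbb P(R^\star=R)^{1/2}\le C.$$
This proves the second assertion.

## 3.2 Proof of Theorem 2.3

Write $k=k_n$. Let $S$ be a uniform $k$-subset of the indices, and let $\mathbb E^\star$ denote expectation over $S$. For an ordered pair $(i,j)$, put
$$\zeta=|X_i-X_j|,\qquad\alpha_0=\min_{l\ne i,j}|X_i-X_l|,\qquad\alpha=\min_{l\in S\setminus\{i,j\}}|X_i-X_l|,$$
$$Q=\mathbb E^\star[\alpha^{-1/2}\mid i,j\in S]+\mathbb E^\star[\alpha^{-1/2}\mid i\in S,\ j\notin S].$$
The second term of $Q$ is omitted if $k=n$.

*A close pair.* Given $X_i$ and $X_j$, we have $\mathbb P(\alpha_0<t)\le2nt$. Likewise $\mathbb P(\alpha<t)\le2kt$ for each fixed $S$, so $Q$ has conditional mean at most $C\sqrt k$.

Fix a large $B$. The probability that no pair has $\zeta\le B/n^2$ is $(1-(n-1)B/n^2)^n$, which tends to $e^{-B}$. The expected number of such pairs is at most $2B$. By a union bound, with probability at least $1-C/B$ for large $n$, some pair satisfies
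$$\zeta\le B/n^2,\qquad\alpha_0\ge1/(B^2n),\qquad Q\le B^2\sqrt k.$$
Fix such a design and such a pair. For large $n$, we have $\zeta\le\alpha_0$.

*The weight of $Y_i$.* For $S\ni i$, let $\phi_S$ be the spline equal to $1$ at $X_i$ and to $0$ at the other points of $S$. The coefficient of $Y_i$ in $\bar r_n$ is the function $g=\mathbb E^\star[\phi_S\mathbf 1_{i\in S}]$. There are two cases.

- If $j\in S$, then $\phi_S(X_i)-\phi_S(X_j)=1$. Comparison with the interpolant $z\mapsto\psi((z-X_i)/\alpha)(z-X_j)/(X_i-X_j)$ gives $\|\phi_S''\|_2\le C\zeta^{-1}\alpha^{-1/2}$.
- If $j\notin S$, comparison with $\psi((z-X_i)/\alpha)$ gives $\|\phi_S''\|_2\le C\alpha^{-3/2}$. By the mean value theorem, $|\phi_S'|=1/\alpha$ at some point within distance $\alpha$ of $X_i$. Hence $|\phi_S'|\le C/\alpha$ throughout that neighborhood, and $|\phi_S(X_i)-\phi_S(X_j)|\le C\zeta/\alpha_0$.

The first case has probability $p_2=k(k-1)/(n(n-1))$, and the second has probability $p_1\le k/n$. Put $P=p_2/\zeta$. Then $P\ge k^2/(2B)$, while $p_1/\alpha_0\le B^2k=\mathrm o(P)$. For large $n$, it follows that
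$$\|g'\|_\infty\ge\frac{|g(X_i)-g(X_j)|}\zeta\ge\frac P2,\qquad\|g''\|_2\le C\Big(P+\frac{p_1}{\alpha_0}\Big)Q\le CPB^2\sqrt k.$$
Sobolev's inequality on intervals of length $t\le1$ gives
$$\|g'\|_\infty\le C\big(t^{-3/2}\|g\|_2+t^{1/2}\|g''\|_2\big).$$
Taking $t=c/(B^4k)$ with $c$ small, we get $\|g\|_2\ge cPt^{3/2}\ge cB^{-7}\sqrt k$.

*Conclusion.* The component of $\bar r_n-r$ along $g/\|g\|_2$ equals $\varepsilon_i\|g\|_2$ plus a term that is independent of $\varepsilon_i$ given the design. By (N),
$$\mathbb P_X\big(\|\bar r_n-r\|_2\le\sigma\|g\|_2/B\big)\le2\kappa/B.$$
It remains to choose $B$ large in terms of $\delta$.

## 3.3 Proof of Theorem 2.5

Condition on the design, and put $g_i=(r-\pi_x)(X_i)$. By (a), $Z=T(\varepsilon+g)$. By (N), the total variation distance between the laws of $\varepsilon_i+g_i$ and $\varepsilon_i$ is $\mathbb P_X(|\varepsilon_i|\le|g_i|/2)\le\kappa|g_i|/\sigma$. We may thus construct independent pairs $(\xi_i,\varepsilon_i)$, with $\xi_i$ distributed as $\varepsilon_i+g_i$, such that $\mathbb P_X(\xi_i\ne\varepsilon_i)\le\kappa|g_i|/\sigma$.

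If $\xi$ and $\varepsilon$ agree on $J(\varepsilon)$, then $T(\xi)=T(\varepsilon)$. The decision to inspect label $i$ is taken without seeing it, so the event $\{i\in J(\varepsilon)\}$ is independent of $(\xi_i,\varepsilon_i)$. By (H) and (b),
$$\mathbb P(T(\xi)\ne T(\varepsilon))\le\frac\kappa\sigma\,\mathbb E\sum_{i\in J(\varepsilon)}|g_i|\le\frac{\kappa AL}\sigma k^{-s/d}.$$
Since $T(\varepsilon)$ is symmetric, it now suffices to prove that $\mathbb P(|T(\varepsilon)|\le z)\ge cz/\sigma$ for $0<z\le\sigma$.

Take a design as in (c). Divide $[-\sigma/2,\sigma/2]$ into at most $2\sigma/z$ intervals of length at most $z$. For one of them, the set $\mathcal C'\subset\mathcal C$ on which $T$ falls in that interval has volume at least $z\sigma^{|I|-1}/(2A)$. Let $t$ be a point of the interval.

By (a), $|T(y)|\le z$ whenever $y_I\in\mathcal C'-(t,\dots,t)$. This translate lies in $[-\sigma,\sigma]^I$, where the density of $\varepsilon_I$ is at least $(\kappa\sigma)^{-|I|}$. Hence
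$$\mathbb P_X(|T(\varepsilon)|\le z)\ge\frac z{2A\kappa^A\sigma}.$$
Such designs have probability at least $1/A$, which completes the proof.

## 3.4 Proof of Corollary 2.2

*(i)* Condition (a) is immediate. For (b), read the labels of the $q$ nearest neighbors. With $h=k^{-1/d}$, the binomial lower tail shows that the $q$-th neighbor is farther than $th$ from $x$ with probability at most $Ce^{-ct^d}$.

For (c), with probability at least $c$, the ball $B(x,h)$ contains exactly $q$ design points, one in each small ball of Lemma 3.2. Then $|T(y)|$ is at most $C$ times the largest absolute value of their labels, and we take for $\mathcal C$ a small cube centered at $0$.

*(ii)* Condition (a) follows from uniqueness. We next derive the local structure of the minimizer; such descriptions appear in Hanin [14] and in [5, 17].

Order the design as $x_1<\dots<x_k$, and let $H_i$ be the piecewise linear hat function at $x_i$ on $[x_1,x_k]$. For $2\le i\le k-1$, let $D_i$ be the slope of the chord on $[x_i,x_{i+1}]$ minus the slope of the chord on $[x_{i-1},x_i]$. With $p(z)=\sqrt{1+z^2}$, the measure $\mu=f''$ is the unique minimizer of $\int p\,\mathrm d|\mu|$ under the constraints
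$$\int H_i\,\mathrm d\mu=D_i,\qquad2\le i\le k-1.$$

Consider a unit mass at $z\in[x_i,x_{i+1})$, and replace it by a mass $1-H_i(z)$ at $x_{i+1}$. This removes its contribution to constraint $i$ and preserves all other constraints. It strictly lowers the cost, because
$$p(x_{i+1})-p(z)<x_{i+1}-z\le H_i(z)\le H_i(z)\,p(x_{i+1}).$$
The same holds to the left of $x_i$.

If both $\mu^+$ and $\mu^-$ charged $(x_{i-1},x_{i+1})$, we could apply this operation to fractions of them whose contributions to constraint $i$ cancel, contradicting minimality. Thus $\mu$ has the sign of $D_i$ on that interval. There is no constraint for $i=1$ or $i=k$, so the operation also shows that $f$ is affine on $(-\infty,x_2]$ and on $[x_{k-1},\infty)$.

Call $i$ a *break* if $D_iD_{i+1}<0$. At a break, $\mu$ vanishes on $(x_i,x_{i+1})$, and $f$ coincides there with the chord. If $y_{i-1},\dots,y_{i+2}$ alternate in sign, then $i$ is a break.

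Let $i<j$ be breaks, and let $\tilde y$ agree with $y$ at the indices $i-1,\dots,j+2$. Then $i$ and $j$ are also breaks for $\tilde y$. For both minimizers, constraints $i+1,\dots,j$ involve only the restriction of the measure to $[x_{i+1},x_j]$, and the other constraints involve only the rest. Exchanging the two restrictions preserves feasibility and the sum of the two costs. By uniqueness, the restrictions are equal. The two networks therefore agree on $[x_i,x_{j+1}]$. The argument also applies with a single break, if all labels beyond it on one side agree.

To verify (b), read the labels on each side of $x$ outwards, in blocks of four. Stop on that side when a block alternates in sign or no label remains. By the above, this determines $T$. Under pure noise, each block alternates with probability $1/8$. So, given the design, the $j$-th point on a side is read with probability at most $Ce^{-cj}$. Its distance to $x$, taken to be $0$ if the point does not exist, is stochastically at most $\kappa$ times the $j$-th of $k$ uniform order statistics. Hence the expectation in (b) is at most
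$$C\sum_{j\ge1}e^{-cj}(j/k)^s\le Ck^{-s}.$$

To verify (c), suppose first that $1/k\le x\le1-1/k$. With probability at least $c$, there are at least two design points on each side of $x$. Let $I$ consist of the two nearest on each side, and let $\mathcal C$ be the set of alternating vectors in $[-\sigma/2,\sigma/2]^4$. On $\mathcal C$, the prediction is a convex combination of the two middle labels.

If $x<1/k$, then with probability at least $c$ we have $1/k<x_1<2/k$ and $x_2>4/k$. The prediction extends the first chord, so $|T|\le2|y_1|+|y_2|$. Take $I=\{1,2\}$ and $\mathcal C=[-\sigma/6,\sigma/6]^2$. The case $x>1-1/k$ is symmetric.

## 3.5 Proof of Theorem 2.6

By rotation invariance, $\mathbb E\omega$ does not depend on $x$, so Proposition 2.2 holds at every fixed $x$. The conditional variance of $W=\sum_iu_i\varepsilon_i$ is at most $\kappa\sigma^2/\omega$. Apply Lemma 3.1(ii) with $t=\sigma\sqrt{2\kappa/\omega}$. Since $\sqrt\omega\ge\omega$, we obtain
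$$\mathbb P(W>z)\le\frac12-\frac{cz}{k\sigma},\qquad0\le z\le\sigma.\tag{3.5}$$

We bound the noiseless error by a standard comparison with least squares (see Cohen, Davenport and Leviatan [9]). Let $\varphi$ be the vector of orthonormal spherical harmonics of degree at most $\ell$, so that $\|\varphi\|^2=N_\ell$ everywhere. Put $\Gamma=k^{-1}\sum_i\varphi(X_i)\varphi(X_i)^\top$. By the matrix Chernoff inequality [31], the smallest eigenvalue of $\Gamma$ is at least $1/2$, except with probability $N_\ell e^{-k/(8N_\ell)}\le1/n$.

On that event, the weights $w_i=k^{-1}\varphi(x)^\top\Gamma^{-1}\varphi(X_i)$ reproduce at $x$ all polynomials of degree at most $\ell$. They satisfy $\sum_iw_i^2\le2N_\ell/k$, and hence $\sum_i|w_i|\le\sqrt{2N_\ell}$. The kernel $K_{\le\ell}$ contributes nothing to the following norm, so
$$\Big\|K(x,\cdot)-\sum_iw_iK(X_i,\cdot)\Big\|_{\mathcal H}\le\big(1+\sqrt{2N_\ell}\big)\sqrt{\tau_\ell}.$$
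The interpolation weights $u$ minimize this norm. Thus
$$\Big|\sum_iu_if(X_i)-f(x)\Big|\le3\sqrt{N_\ell\tau_\ell}\,\|f\|_{\mathcal H}.$$

Set $\beta=3\sqrt{N_\ell\tau_\ell}\|f\|_{\mathcal H}+\|r-f\|_\infty$. On the same event,
$$|Z-W|\le\beta+\sqrt k\,\|u\|\,\|r-f\|_\infty.$$
By (3.5) and Lemma 3.1(i), condition (2.1) holds with this $\beta$ and with
$$a=\frac ck,\qquad b=\frac1n+\frac{\kappa\sqrt{2k}}\sigma\|r-f\|_\infty.$$
Apply Theorem 2.1 with $\Delta=\sqrt{v\ln(2/\delta)/2}$, and note that $1/n\le C\Delta$.

## 3.6 Proof of Theorem 2.7

Let $b_k=CLk^{-s/d}/\sigma$ be as in Definition 2.1, and let $k^\star$ be the smallest power of two with $b_k\le\sqrt{k\lambda/(2n)}$. For large $n$, it is of order $(nL^2/(\sigma^2\lambda))^{d/(2s+d)}$. Since $k/n\le v\le3k/n$, we then have $k_0\le k^\star\le n$ and $4\Delta_{k^\star}\le a$. Moreover, $b_k\le\Delta_k$ for all $k\ge k^\star$.

Apply (2.1) with $z=0$, together with (2.2). With probability at least $1-2|\mathcal K|e^{-\lambda}=1-\delta/2$, every $\mathcal I_k$ with $k\ge k^\star$ contains $r(x)$. On this event, $\hat r_n(x)\in\mathcal I_{k^\star}$.

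Now take $k=k^\star$ and $z=4\sigma\Delta_k/a$. With probability at least $1-2e^{-\lambda}\ge1-\delta/2$, the proportions of predictions above $r(x)+z$ and below $r(x)-z$ are both less than $1/2-2\Delta_k$. This forces $\mathcal I_k\subset[r(x)-z,r(x)+z]$. Since $z\le C\sigma\sqrt{k^\star\lambda/n}$, the theorem follows.

## 3.7 Two technical lemmas

**Lemma 3.1** *Assume (N), and let $W=\sum_iu_i\varepsilon_i$, where $u$ depends only on the design.*

*(i) If $u\ne0$, the conditional density of $W$ is at most $\sqrt2\kappa/(\sigma\|u\|)$.*

*(ii) We always have $\mathbb P_X(W>0)\le1/2$. If $\mathbb P_X(|W|\le t)\ge1/2$ for some $t\ge\sigma$, then $\mathbb P_X(W>z)\le1/2-z/(4t)$ for $0\le z\le\sigma$.*

**Proof of Lemma 3.1** If independent variables have densities bounded by $B$, then any linear combination with a unit coefficient vector has density bounded by $\sqrt2B$ (Rudelson and Vershynin [27], after Rogozin and Ball). This gives (i).

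Convolutions of symmetric unimodal laws are symmetric and unimodal (Wintner [32]). Hence $z\mapsto\mathbb P_X(|W|\le z)$ is concave on $[0,\infty)$, and is at least $z/(2t)$ for $z\le t$. Symmetry then gives (ii). ■

**Lemma 3.2** *Let $y\in\Omega$ and $0<w\le\operatorname{diam}\Omega$, and put $V=\Omega\cap B(y,w)$. Then $V$ contains $q$ disjoint balls of radius $cw$ such that, for any points $z_1,\dots,z_q$, one in each ball, and any polynomial $\pi$ of degree less than $m$,*
$$\sup_{B(y,w)}|\pi|\le C\max_l|\pi(z_l)|.$$
*If $m>d/2$ and $f\in H^m(V)$ vanishes at $z_1,\dots,z_q$, then, for $0\le j\le m$,*
$$\sup_V|f|\le Cw^{m-d/2}\|D^mf\|_{L^2(V)},\qquad\|D^jf\|_{L^2(V)}\le Cw^{m-j}\|D^mf\|_{L^2(V)}.$$

**Proof of Lemma 3.2** By convexity, $V$ contains a ball of radius proportional to $w$. Place in it a rescaled copy of a fixed unisolvent set. The Vandermonde matrix remains uniformly invertible under small perturbations, which proves the first claim.

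Since $V$ is convex and has diameter at most $2w$, the Bramble–Hilbert and Sobolev inequalities hold on $V$ with uniform constants ([7], section 4.3). They provide a polynomial $\pi$ of degree less than $m$ such that $f-\pi$ satisfies both bounds. In particular, $|\pi(z_l)|\le Cw^{m-d/2}\|D^mf\|_{L^2(V)}$. By the first claim and the equivalence of norms on polynomials, $\pi$ satisfies both bounds as well. ■
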